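# ONE CORRECT ANSWER IS NOT ENOUGH: THE LABEL COST OF A SAME-POOL AUDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two selectors can both overlook a correct candidate. A same-pool audit certifies that this missed capture exceeds everything a gate between them could still recover. The existing certificate is sharp only relative to one confidence set, and its labeling rule is fixed in advance. We determine the least expected cost of this certificate over all valid adaptive audits, up to universal constants. The result holds at each law, pool size and error level up to .05, under arbitrary dependence among candidates. The matching audit is valid at every stopping time. Its design can be learned at an additive cost independent of the error level. Savings over exhaustive labeling reach the order of the pool size $K$. Optimality also requires labeling some pools after their outcome is known. On an explicit law, every audit that stops at the first correct candidate loses a factor of order $\log K$ or more.

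## 1 INTRODUCTION

One label can show that a pool contains a correct answer. Showing that it contains none takes every label. In the FEVEROUS study of Anonymous (2026), Self-Certainty and its baseline both fail on 279 of 400 pools. Of those pools, 217 have no correct candidate. The study's partial-label analysis needs 18,734 inspections to show that missed capture exceeds harm. Most go to pools with nothing to find.

Proposition 3 of that paper derives two decisions from a joint confidence set. One certifies a positive gain. The other certifies that missed capture exceeds harm, which is the most a gate could add to the proposal. Neither criterion can be improved *given that set*. The authors expressly stop short of optimality among all tests. We ask the stronger question: *what must the certificate cost when both the test and the labels can be chosen freely?*

The gain decision uses only the two selected outcomes, and its cost is classical. The capture decision is harder. An auditor may use public signals, abandon a pool, or return to it after reading others. A lower bound must cover all these choices without a model for how candidates depend on each other.

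**Contributions.** Our main result, Proposition 2, gives the optimal cost at every law up to universal constants. When each public cell retains a fixed share of unsolvable pools, the cost reduces to one concave program. We then remove the need to know the law. Finally, we prove that fixed inspection sets and first-success stopping are both suboptimal by unbounded factors.

**Relation to prior work.** The decision problem is due to Anonymous (2026), who build on the fixed-pool diagnostics of Hu (2026) and the selection-valid intervals of Shihab et al. (2026). Wang (2026) studies instance-optimal sequential certification of policy improvement from logs. Kazdan et al. (2025) allocate samples adaptively for model-based pass@$k$ prediction. Our auditor chooses individual labels and must remain valid under every law.

Sequential design theory describes optimal cost as the error level tends to zero, through a game between experiments and null laws (Chernoff, 1959; Garivier & Kaufmann, 2016). Here the experiments would include all decision trees on a pool. We identify a sufficient family of audits, eliminate the optimization over null laws, and obtain matching bounds at finite error levels. Lee & Valiant (2021) give minimax rates for a related mixture-of-coins problem with a bias gap. Their lower bound, like ours, reduces interleaved sampling to strategies for a single unit.

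Several ingredients are borrowed. Scoring a success by the wait for another is the union-size estimator of Karp et al. (1989), also known as geometric resampling (Neu & Bartók, 2016). Our screening score is an augmented inverse-probability estimator (Robins et al., 1994). Validity comes from betting (Waudby-Smith & Ramdas, 2024). The new claim is that a suitable combination is optimal at each law.

## 2 MEASURING WHAT A CERTIFICATE COSTS

### 2.1 FIX THE POOLS, PRICES, AND GUARANTEE

Pools are i.i.d. from a law $P$. Each has a public cell $Z\in[B_Z]$ and binary outcomes $Y_B,Y_S$ for the baseline and proposal. It also has hidden labels $C\in\{0,1\}^K$ for the $K$ candidates that neither action selects. Every joint law is allowed. Define

$$F=(1-Y_B)(1-Y_S),\qquad U=F\,\mathbf 1\{C\ne0\},\qquad \Lambda=Y_B(1-Y_S).$$

These indicate a *joint failure*, a *miss* and a *harm*. Write $M=\mathbb EU$, $L=\mathbb E\Lambda$, $\bar F=\mathbb EF$ and $\varepsilon=M-L$.

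Opening a pool costs $c\ge1$ and reveals $(Z,Y_B,Y_S)$. This price covers generation and grading of the selected candidates. Each further label costs one. At every step, an **audit** opens a new pool, reads a label in any opened pool, or stops with or without a certificate. Its choice may depend on the whole history and on an independent random seed.

An audit has **level** $\delta$ if it certifies with probability at most $\delta$ under every law with $M\le L$. Throughout, $0<\delta\le1/20$ and $\ell=\log(1/\delta)$. Cost statements concern laws with $\varepsilon>0$. Put

$$T^\star(P)=\inf\left\{\mathbb E_P[\text{cost}]:\ \text{the audit has level }\delta\text{ and }P(\text{certify})\ge\tfrac12\right\}.$$

This benchmark includes fixed-sample tests, sequential tests and audits tailored to $P$. The letter $A$ denotes a universal constant that may change between occurrences.

### 2.2 SCORE A MISS BY HOW HARD IT IS TO FIND AGAIN

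A *list* $\sigma$ is a possibly empty sequence of distinct candidate indices. A *scan* reads the list until its first correct label or its end. Let $I_\sigma$ indicate success and let $\tau_\sigma$ count the labels read. Both are zero outside joint failures.

A **design** has a parameter $\lambda\in(0,1]$ and three choices for each cell $z$:

- a distribution $\pi_z$ over lists, called the *search*;
- a fixed list $\sigma_z$, called the *screen*;
- a screening rate $w_z\in[\lambda,1]$.

For a given pool, write $w=w_Z$, $I=I_{\sigma_Z}$, $h=\mathbb E_{\sigma\sim\pi_Z}I_\sigma$ and $\bar\tau=\mathbb E_{\sigma\sim\pi_Z}\tau_\sigma$.

The audit treats each joint failure in two steps.

1. Scan a list drawn from $\pi_Z$. If it fails, set $N=0$. Otherwise scan fresh independent lists from $\pi_Z$ until one succeeds again, and let $N$ count these further scans.
2. Independently draw $\xi\sim\mathrm{Bernoulli}(w)$ and $\xi'\sim\mathrm{Bernoulli}(\min\{1,wN\})$. Scan the screen if either equals one.

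On other pools, set $N=\xi=\xi'=0$. Compute

$$X_1=F\left\{1-\frac{\xi(1-I)}{w}\right\}-\Lambda,\qquad X_2=\xi'(1-I)\max\{N,1/w\}.$$

Wealth starts at one. Each pool multiplies it by $(1+\beta X_1)(1+\beta X_2)$, where $\beta=\lambda/4$. The audit certifies when wealth reaches $1/\delta$.

**Proposition 1 (Validity without a model).** *Every design gives a level-$\delta$ audit.*

*Proof.* Both factors are positive because $\beta/w\le1/4$. Condition on the pool. The scores are then independent, and $\mathbb EX_1=I-\Lambda$. If $h>0$, then $\mathbb EN=h\cdot h^{-1}=1$. Otherwise $N=0$. Hence $\mathbb EX_2=(1-I)\mathbf 1\{h>0\}\le U-I$. At most one of the two conditional means is nonzero. The multiplier therefore has unconditional mean at most $1+\beta(M-L)$. Under the null, wealth is a nonnegative supermartingale, and Ville's inequality applies. □

With an empty screen and $w=1$, the multiplier is $1+\beta(N-\Lambda)$. An unsolvable pool then costs one scan, which may be very short. A correct answer that is hard to find again earns a large score.

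## 3 ONE COST FOR ALL VALID AUDITS

### 3.1 HOW CHEAP CAN THE CERTIFICATE BE?

A rarely detected miss supplies less evidence than its probability suggests. The appropriate discount is

$$\chi(s)=s\log\left(1+\frac1{s+\delta}\right)=\int_\delta^{1+\delta}\frac{s}{s+a}\,da .$$

It increases from zero to one. Define the evidence and price of a design by

$$\Psi=\lambda\,\mathbb E\big[I+(1-I)\chi(h/\lambda)-\Lambda\big]-\lambda^2\,\mathbb E\big[\Lambda+F(1-I)(1/w-1)\big],$$

$$\Pi=c+\mathbb E[\bar\tau+w\tau_{\sigma_Z}].$$

Screened misses receive full credit, and other misses receive discounted credit. The quadratic term charges for sampling noise. Let $\mathcal E(P)=\sup\Psi/\Pi$ over all designs.

**Proposition 2 (Optimal cost at every law).** *For every $K$, $B_Z$, $c\ge1$, $\delta\le1/20$ and every law with $M>L$,*

$$\frac{\ell}{A\,\mathcal E(P)}\ \le\ T^\star(P)\ \le\ \frac{23\,\ell}{\mathcal E(P)} .$$

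*The upper bound is attained by an audit of Section 2.2 that certifies almost surely under $P$.*

The lower bound starts from a simple observation. Until it finds a correct label, any audit treats a pool by scanning a random list. We average these lists and construct a null law by erasing the misses that they are least able to detect. Erasure is conspicuous when some list almost never fails. The proof shows that, in this case, one screen per cell recovers the audit's advantage. Appendices A.3 and A.4 give the argument.

### 3.2 WHEN INDEPENDENT PROBES SUFFICE

The general design ranges over lists. A much smaller family suffices when unsolvable pools are common. For probing weights $x(z)\in[0,\infty)^K$, set

$$p_x=F\min\{1,\langle x(Z),C\rangle\},\qquad b(x)=\mathbb E\big[F\|x(Z)\|_1\big],$$

$$\Phi(x,\lambda)=\lambda\{\mathbb E\chi(p_x/\lambda)-L\},\qquad \Phi^\star=\max_{b(x)\le c,\ 0<\lambda\le1}\Phi(x,\lambda).$$

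The objective is jointly concave. The corresponding search includes each index $i$ independently with probability $1-e^{-x_i(Z)}$. The screen is empty and $w=1$. Also define $V^\star=\min_{b(x)\le c}\mathbb E[U/p_x]$, with $0/0=0$.

**Proposition 3 (A concave program for label cost).** *Suppose $\Pr(C=0\mid Z,F=1)\ge\kappa\ge0$ almost surely. Then*

$$\frac{\kappa^2}{22}\,\frac{c\ell}{\Phi^\star}\ \le\ T^\star(P)\ \le\ 404\,\frac{c\ell}{\Phi^\star}.$$

*Moreover, $\Phi^\star\ge\varepsilon^2/(4V^\star)$. If $\varepsilon\le V^\star/(4K)$, then also $\Phi^\star\le\varepsilon^2/V^\star$.*

At small margins and fixed $\kappa>0$, the cost is thus of order $cV^\star\ell/\varepsilon^2$. In the FEVEROUS sample above, the one-cell analogue of $\kappa$ is $217/279\approx.78$.

### 3.3 LEARN THE DESIGN WHILE AUDITING

The best design depends on $P$. Let $\ell^+=\ell+\log\log(16K/\varepsilon)$. Let $\Phi^{\rm unif}$ be the maximum of $\Phi$ over $\lambda$ when every probing weight equals $c/(K\bar F)$.

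**Proposition 4 (Audits that do not know the law).** *There are three level-$\delta$ audits, depending only on $(K,B_Z,c,\delta)$, that certify almost surely whenever $M>L$. Their expected costs are at most:*

1. $A\ell/\mathcal E(P)+A_0$, *where $A_0$ depends only on $(K,B_Z,c,\varepsilon)$;*
2. $Ac\ell^+/\Phi^\star+A(c+K)K^2B_Z\,\varepsilon^{-1}\log(2KB_Z/\varepsilon)$;
3. $Ac\ell^+/\Phi^{\rm unif}$.

*If, given $F=1$, the labels are exchangeable and independent of $Z$, then $\Phi^{\rm unif}=\Phi^\star$.*

The first audit is within a universal factor of optimal at every law as $\delta\to0$. The second needs only concave optimization, and its overhead is nearly linear in $1/\varepsilon$. The third has no additive overhead. For exchangeable pools with uninformative cells and fixed $\kappa>0$, it loses only the iterated logarithm in $\ell^+$.

## 4 WHAT THE BOUND CHANGES FOR SAME-POOL AUDITS

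### 4.1 BOTH DECISIONS KEEP THEIR ERROR CONTROL

Every audit admitted in the definition of $T^\star$ opens at least

$$(M+L)\ell/(4\varepsilon^2) \tag{N}$$

pools on average (Appendix A.7). Exhaustive labeling pays $c+K\bar F$ per pool. The third audit of Proposition 4 costs at most $A(c+K\bar F)M\ell^+/\varepsilon^2$ on every law. If every miss has at least a fraction $\gamma$ of correct candidates, $K$ in this bound can be replaced by $1/\gamma$. Both statements follow from (V) in Appendix A.5. For fixed $c,\bar F,\gamma$, the optimal cost is therefore smaller than the exhaustive cost by a factor of order $K$.

For the gain decision, let $R=\Pr(Y_S=1,Y_B=0)$. Betting on $Y_S-Y_B$ attains the classical optimal order $c(R+L)\ell/(R-L)^2$. With $J$ comparisons, run both decisions at level $\alpha/(2J)$. A union bound gives family-wise error at most $\alpha$ under any dependence between comparisons, and at all stopping times.

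### 4.2 WHY THE FIRST CORRECT LABEL SHOULD NOT END THE SEARCH

Take one cell, $c=1$ and $0<\varepsilon\le1/(32K)$. A pool is an unsolvable joint failure with probability $1/4$ and a miss with probability $1/4$. On a miss, the number $W$ of correct candidates is uniform on $\{1,\dots,K\}$, and their positions are uniform. Harm has probability $1/4-\varepsilon$. Otherwise both actions succeed. Put $\mathcal H_K=\sum_{j\le K}1/j$.

**Proposition 5 (Two strict separations).** *Under this law, level-$\delta$ audits with power at least $1/2$ obey Table 1.*

Table 1: Least expected cost, in units of $\ell/\varepsilon^2$. The statistical test is unrestricted in every row.

| Labeling allowed | Cost |
|---|---|
| Read or scan one fixed list in every joint failure | at least $K/128$ |
| Adapt freely, but read nothing after a pool's first correct label | at least $\mathcal H_K^2/384$ |
| No restriction | of order $\mathcal H_K$ |

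The first row includes the exhaustive and prefix audits of Anonymous (2026), at any depth. The second includes randomized depths and revisits. Further labels cannot change a solved pool's status. They help because they reveal how many similar pools a short search overlooks.

### 4.3 THE SCREEN IS ALSO NEEDED

Keep one cell, $c=1$ and $M=1/4$, but let every joint failure contain exactly one correct candidate, at a uniform position. Take $\varepsilon\le1/(64K)$. Symmetry gives $V^\star\ge K/16$, so $c\ell/\Phi^\star\ge K\ell/(16\varepsilon^2)$.

Now use an empty search and a full screen, with $w=\lambda=\varepsilon/2$. Then $\Psi\ge\varepsilon^2/4$ and $\Pi\le2$, so $T^\star\le A\ell/\varepsilon^2$. Some dependence on $\kappa$ in Proposition 3 is thus unavoidable. Proposition 2 has none.

## 5 DISCUSSION AND CONCLUSION

Sharpness for one confidence set can be replaced by constant-factor optimality among all adaptive audits. A random search, repeated after success, and one subsampled screen suffice at every law.

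The constants are not optimized, and the lower-bound constant in Proposition 2 is about $10^6$. We do not identify the exact leading constant or report experiments. The overhead $A_0$ in our proof is exponential in $K$; the polynomial overhead is proved only for the concave program. Optimality concerns each decision at its assigned level. It does not cover the division of error or sharing of labels across comparisons. The reverse certificate, $M<L$, is also outside our results.

## REFERENCES

Anonymous. Coverage is not conversion: A same-pool audit of LLM selection. Submission to ICLR 2027, 2026.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

J. Hu. Oracle gap and signal fidelity: A fixed-pool diagnostic for test-time collaboration. arXiv:2607.17531, 2026.

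R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 1989.

J. Kazdan et al. Efficient prediction of pass@k scaling in large language models. arXiv preprint, 2025.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *JMLR*, 2016.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

I. F. Shihab, A. S. M. M. Al Ahsan, and M. N. Swaqeeb. Opportunity is not realizability: Selection-valid diagnostics for multi-LLM routing. arXiv:2608.08265, 2026.

T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

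R. Wang. The certification exponent: Instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345, 2026.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

**Guide to the appendix.** Appendices A.1–A.4 prove the main result. Appendices A.5–A.7 prove Propositions 3–5 in order.

## A PROOFS

### A.1 THE DISCOUNT AND ITS DUAL

Integrals in $a$ run over $[\delta,1+\delta]$, so $\int a\,da\le.55$. Define

$$r(s)=\chi(s)-s\chi'(s)=\int\frac{s^2\,da}{(s+a)^2}=\frac{s^2}{(s+\delta)(s+1+\delta)},\qquad \upsilon(s)=1-r(s).$$

The function $\upsilon$ decreases from one to zero. Define $\psi$ on $[0,1]$ by $\psi(\upsilon(s))=\chi'(s)$ and $\psi(0)=0$. By construction,

$$h\psi(u)-\lambda u=-\lambda\{1-\chi(h/\lambda)\}\qquad\text{when }u=\upsilon(h/\lambda). \tag{D}$$

**Lemma A.**

(a) *Both $\chi$ and $e^\chi$ are increasing and concave. Also $\chi(s)\le\sqrt s$ and $\frac1{2(1+s)}\le1-\chi(s)\le\frac1s$.*

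(b) *If $\lambda\le1$ and $s\le1/\lambda$, then $\chi(2s)\ge(1+\lambda/9)\chi(s)$.*

(c) *The function $\psi$ is continuous, increasing and convex. Moreover, $\upsilon\le2(1-\chi)$ and $u^2/2.2\le\psi(u)\le u^2/(1-u)$.*

(d) *If $u\le\upsilon(\delta)$, then $-\log(1-u)-u\le2.2\psi(u)$. Otherwise $\psi(u)\ge\ell/2$.*

*Proof.* (a) We have $\chi'=\int a(s+a)^{-2}da$. Hence $(\chi')^2\le\int a(s+a)^{-3}da\le-\chi''$. The remaining bounds follow from $\log(1+y)\le\sqrt y$ and $1-\chi=\int a(s+a)^{-1}da$.

(b) The inequality $\log(1+1/y)\ge1/(y+1/2)$ gives $r\le\chi\,\frac{s+\delta+1/2}{s+\delta+1}$. Thus

$$\chi(2s)-\chi(s)=\int\frac{sa\,da}{(2s+a)(s+a)}\ge\frac{\chi-r}2\ge\frac{\chi}{4(s+1+\delta)}\ge\frac{\lambda\chi}9 .$$

(c) Since $\upsilon'=s\chi''$, we have $\psi'(u)=1/s$ at $u=\upsilon(s)$. This increases with $u$, proving convexity. Direct calculation gives

$$\frac{u}{1-u}=\psi'(u)\left(1+2\delta+\frac{\delta(1+\delta)}s\right).$$

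Therefore $\psi(u)\le u\psi'(u)\le u^2/(1-u)$. The bound $1-y^2\le2(1-y)$ gives $\upsilon\le2(1-\chi)$. Cauchy–Schwarz gives $(1-\chi)^2\le.55\chi'$, so $u^2\le2.2\psi(u)$.

(d) For $s\ge\delta$, the parenthesis in the last display is at most $2.2$. Integrate in $u$. For $s<\delta$, use $\chi'(s)\ge\chi'(\delta)\ge\ell-\log2-1/2\ge\ell/2$. □

### A.2 THE COST OF A DESIGN

**Lemma B.** *If $\Psi>0$ and $\ell'\ge\ell$, wealth reaches $e^{\ell'}$ almost surely, at expected cost at most $22.4\,\ell'\,\Pi/\Psi$.*

*Proof.* Write $\Psi=\lambda G-\lambda^2(L+v)$, where

$$G=\mathbb E[I+(1-I)\chi(h/\lambda)-\Lambda],\qquad v=\mathbb E[F(1-I)(1/w-1)].$$

Put $g(y)=\int y(1+ay)^{-1}da=\log\{1+y/(1+\delta y)\}$. This is at most $\log(1+y)$ and at most $\log(1+1/\delta)$.

Condition on a pool with $I=0$ and $h>0$. Then $\mathbb EX_2=1$ and

$$\mathbb EX_2^2=\mathbb E[N\max\{N,1/w\}]\le\mathbb EN^2+1/w-1\le2/h+1/w-1 .$$

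By Cauchy–Schwarz,

$$\mathbb E\frac{X_2}{1+a\beta X_2}\ge\frac1{1+a\beta\,\mathbb EX_2^2}\ge\frac1{1+a\lambda/h}-a\beta(1/w-1).$$

Integration gives $\mathbb Eg(\beta X_2)\ge\beta\chi(h/\lambda)-\beta^2(1/w-1)$.

Unconditionally, $\mathbb EX_1^2=\mathbb EI+L+v$ and $\mathbb EI\le G+L$. Let $Y=\log(1+\beta X_1)+g(\beta X_2)$. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we obtain

$$\mathbb EY\ge\beta(1-\beta)G-2\beta^2(L+v)\ge\tfrac3{16}\Psi .$$

Log wealth dominates a random walk with increments $Y\le\log(5/4)+\log(1+1/\delta)\le1.1\ell$. By Wald's identity, it crosses $\ell'$ within $11.2\ell'/\Psi$ pools on average.

Given a pool, the first scan costs $\bar\tau$ on average. Further scans occur with probability $h$ and then cost $\bar\tau/h$ on average. The screen is scanned with probability at most $w+w\mathbb EN\le2w$. A pool therefore costs at most $2\Pi$ on average. Wald's identity completes the proof. □

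A nearly optimal design gives the upper bound in Proposition 2. A full screen with $w=1$, an empty search and $\lambda=\varepsilon/2$ shows that $\mathcal E\ge\varepsilon^2/(4(c+K))>0$.

### A.3 FROM AN ARBITRARY AUDIT TO A RANDOM LIST

We use the standard change-of-measure bound. Suppose an experiment stops almost surely under $P$, and its final record determines an event $\mathcal A$. The log-sum inequality on $\mathcal A$ and its complement gives

$$\mathbb E_P\log\frac{P(\text{record})}{Q(\text{record})}\ge P(\mathcal A)\log\frac1{Q(\mathcal A)}-\log2. \tag{C}$$

To *erase* a miss is to replace its labels by zero. An *erasure function* $u$ assigns a probability to each possible miss and vanishes elsewhere. Let $\mathbb E_z$ denote expectation given $Z=z,F=1$, and put

$$t_\sigma=\mathbb E_z\tau_\sigma,\qquad q_\sigma=\mathbb E_z(1-I_\sigma),\qquad d_\sigma(u)=\mathbb E_z[uI_\sigma].$$

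Define $\omega(d,q)=d-q\log(1+d/q)$, with $\omega(d,0)=d$. In $d\ge0$, this function is convex, increasing and 1-Lipschitz. It is at most $d^2/(2q)$. For a search $\pi$, let

$$\mathcal R(u)=\mathbb E\big[F\,\mathbb E_{\sigma\sim\pi_Z}\,\omega(d_\sigma(u),q_\sigma)\big].$$

**Lemma C.** *Suppose a level-$\delta$ audit has power at least $1/2$ under $P$, expected cost $T<\infty$, and opens $\bar n$ pools on average. There are a search $\pi$ and $\lambda\in(0,1]$ such that $T\ge\bar n(c+\mathbb E\bar\tau)$ and, for every erasure function $u$,*

$$\frac{\ell}{20\bar n}\le\mathbb E[h\psi(u)]+\mathcal R(u)+\lambda(\varepsilon-\mathbb Eu)-\frac{\lambda^2L}2. \tag{E}$$

*Proof.* **The average list.** Whether pool $j$ is opened depends only on the seed and earlier pools. Hold the seed and all other pools fixed. Replace pool $j$ by an unsolvable joint failure in cell $z$. Let $\sigma_j(z)$ list the indices that the audit would read there, in order of first reading.

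This list is independent of the actual pool $j$. If that pool is a joint failure in cell $z$, the two runs agree until a correct label is read in it. The audit therefore scans $\sigma_j(z)$, and reads nothing else in that pool if the scan fails. Set

$$\pi_z(\sigma)=\frac1{\bar n}\sum_j\Pr\{j\text{ is opened},\ \sigma_j(z)=\sigma\}.$$

Any bounded function of a pool and its list, summed over opened pools, has expectation $\bar n$ times its mean under $P$ and $\pi$. In particular, $T\ge\bar n(c+\mathbb E\bar\tau)$.

**A nearby null.** Fix $u$ and $\eta\in[0,1]$ with $\mathbb Eu+\eta\ge\varepsilon$. We claim that

$$\Sigma(u,\eta):=\mathbb E[h\psi(u)]+\mathcal R(u)+\omega(\eta,L)\ge\ell/(20\bar n).$$

Call a miss *exceptional* if $u>\upsilon(\delta)$. Let $\tilde u$ equal zero on exceptional misses and $u$ elsewhere. Obtain $\tilde P$ from $P$ by erasing with probability $\tilde u$. Set

$$Q'=(\tilde P+\eta P_{\rm harm})/(1+\eta).$$

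Here $P_{\rm harm}$ is $P$ conditioned on harm, or any harm law if $L=0$. Obtain $Q$ from $Q'$ by erasing all exceptional misses. Then $M_Q\le(M-\mathbb Eu)/(1+\eta)\le L_Q$, so $Q$ is a null law.

Append to the final record all labels of each opened pool, except for joint failures in which no correct label was read. Given the seed, the likelihood factors over pools. Apart from the common term $\log(1+\eta)\le\eta$, a pool's log-likelihood ratio of $P$ to $Q'$ is:

- $-\log(1+\eta/L)$ for a harm;
- $-\log(1-\tilde u)$ for a successful scan;
- $-\log(1+d_\sigma(\tilde u)/q_\sigma)$ for a failed scan;
- zero otherwise.

Since $\mathbb E[F\,\mathbb E_\sigma d_\sigma(\tilde u)]=\mathbb E[h\tilde u]$, the expected total is at most

$$\bar n\Big\{\mathbb E\big[h\{-\log(1-\tilde u)-\tilde u\}\big]+\mathcal R(\tilde u)+\omega(\eta,L)\Big\}\le2.2\,\bar n\Sigma,$$

by Lemma A(d).

Let $\mathcal A$ be the event of certifying without reading a correct label in any exceptional miss. On this event, erasing those misses leaves the run unchanged. Thus $Q'(\mathcal A)\le Q(\text{certify})\le\delta$. Under $P$, Lemma A(d) bounds the expected number of detected exceptional misses by $2\bar n\Sigma/\ell$.

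If $\bar n\Sigma<\ell/20$, then $P(\mathcal A)\ge.4$. Equation (C) gives $.11\ell\ge.4\ell-\log2$, which is false for $\ell\ge\log20$. This proves the claim.

**A common multiplier.** Because $\omega$ is 1-Lipschitz, the claim implies

$$\Sigma(u,\eta)+\max_{0\le\lambda\le1}\lambda(\varepsilon-\mathbb Eu-\eta)\ge\ell/(20\bar n)$$

for all $u$ and $\eta\in[0,1]$. The objective is continuous and convex in $(u,\eta)$ on a compact convex set, and affine in $\lambda$. The minimax theorem supplies one $\lambda$ that works for every $(u,\eta)$. Taking $u=\eta=0$ shows that $\lambda>0$. Taking $\eta=\lambda L$ gives (E). □

### A.4 THE LOWER BOUND IN PROPOSITION 2

Take $\pi$ and $\lambda$ from Lemma C. Set

$$\bar c=c+\mathbb E\bar\tau,\qquad \rho=\frac{\ell}{480\,\bar n\bar c},\qquad y=U\{1-\chi(h/\lambda)\}.$$

Then $\rho\ge\ell/(480T)$, and Lemma A(a) gives $hy\le\lambda$. We construct a design with $\Psi/\Pi\ge\rho/48^2$.

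**Choose the screen.** In each cell define

$$\phi(\sigma)=\rho t_\sigma+\sqrt{\rho t_\sigma q_\sigma}.$$

Concatenate two lists and delete repeated indices. The result has $t$ at most the sum and $q$ at most the minimum of their values. Hence $\phi$ is subadditive.

Let $\sigma^*$ minimize $\mathbb E_z[y(1-I_\sigma)]+\phi(\sigma)$. Write $I^*=I_{\sigma^*}$ and $\phi^*=\phi(\sigma^*)$. Appending a list cannot improve the minimum, so

$$\mathbb E_z[y(1-I^*)I_\sigma]\le\phi(\sigma)\qquad\text{for every }\sigma. \tag{O}$$

Call a list *cheap* if $\phi(\sigma)\le\phi^*/2$. The empty list is cheap. Choose a cheap list with the smallest $q_\sigma$, and let $I^-$ be its success indicator. Optimality of $\sigma^*$ gives

$$m:=\mathbb E_z[y(1-I^-)I^*]\ge\mathbb E_z[y(1-I^-)]-\mathbb E_z[y(1-I^*)]\ge\phi^*/2.$$

**Choose the erasure.** Put $u=u_1+u_2$, where

$$u_1=U(1-I^*)\,\upsilon(h/\lambda),\qquad u_2=\frac{\phi^*}{12m}\,y(1-I^-)I^*.$$

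Set $u_2=0$ if $\phi^*=0$. The two parts have disjoint supports. Also $u_2\le y/6$ and $\mathbb E_zu_2=\phi^*/12$.

Lemma A(c) and (O) give $d_\sigma(u_1)\le2\phi(\sigma)$. If $\sigma$ is not cheap, then $d_\sigma(u_2)\le\phi^*/12\le\phi(\sigma)$. If it is cheap, Cauchy–Schwarz gives

$$d_\sigma(u_2)^2\le\mathbb E_z[1-I^-]\,\mathbb E_z[u_2^2I_\sigma]\le q_\sigma\,\mathbb E_z[u_2^2I_\sigma].$$

In both cases,

$$d_\sigma(u)\le3\rho t_\sigma+\sqrt{q_\sigma}\left(3\sqrt{\rho t_\sigma}+\sqrt{\mathbb E_z[u_2^2I_\sigma]}\right).$$

Apply the Lipschitz bound on $\omega$ to the first term and its quadratic bound to the second. This yields $\omega(d_\sigma(u),q_\sigma)\le12\rho t_\sigma+\mathbb E_z[u_2^2I_\sigma]$. Averaging gives

$$\mathcal R(u)\le12\rho\bar c+\mathbb E[hu_2^2].$$

Since $u_2\le1/6$ and $hu_2\le\lambda/6$, Lemma A(c) gives $h\psi(u_2)+hu_2^2\le\lambda u_2/2$.

Substitute these bounds into (E), using (D) for $u_1$. The left side of (E) equals $24\rho\bar c$. With $G=\varepsilon-\mathbb E[y(1-I^*)]$ and $\bar\phi=\mathbb E[F\phi^*]$, we obtain

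$$\lambda G\ge12\rho\bar c+\frac{\lambda\bar\phi}{24}+\frac{\lambda^2L}2. \tag{G}$$

**Assemble the design.** Use search $\pi$, screen $\sigma^*$, parameter $\lambda/48$ and rate

$$w=\min\left\{1,\ \lambda\left(1+\sqrt{q_{\sigma^*}/(\rho t_{\sigma^*})}\right)\right\}.$$

Take $w=1$ for an empty screen. Then $wt_{\sigma^*}\le\lambda\phi^*/\rho$ and $q_{\sigma^*}(1/w-1)\le\phi^*/\lambda$. Consequently $\Pi\le\bar c+\lambda\bar\phi/\rho$. Monotonicity of $\chi$ and (G) give

$$\Psi\ge\frac1{48}\left(\lambda G-\frac{\lambda^2L+\lambda\bar\phi}{48}\right)\ge\frac1{48}\left(12\rho\bar c+\frac{\lambda\bar\phi}{48}\right)\ge\frac{\rho}{48^2}\,\Pi .$$

Thus $T\ge\ell/(480\cdot48^2\,\mathcal E)$. □

### A.5 PROOF OF PROPOSITION 3

**Upper bound.** Independent probing has $h\ge1-e^{-p_x}\ge p_x/2$. Suppose $\Phi(x,\lambda)>0$, and use a design parameter $\lambda'\le\lambda/9$. Lemma A(b) gives $\chi(h/\lambda')\ge(1+\lambda')\chi(p_x/\lambda)$. Hence

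$$\Psi\ge(\lambda'/\lambda)\,\Phi(x,\lambda),\qquad \Pi\le c+b(x). \tag{P}$$

Apply Lemma B at the maximizer with $\lambda'=\lambda/9$.

**Lower bound.** Since $p_{sx}\ge sp_x$,

$$\Phi(sx,s\lambda)\ge s\,\Phi(x,\lambda)\qquad(0<s\le1). \tag{S}$$

Assume $\kappa>0$. For the search in Lemma C, let $x_i(z)$ be the probability that its list contains $i$. Then $h\le p_x$. Unsolvable pools are scanned to the end, so $T\ge\kappa\bar n(c+b(x))$.

We have $q_\sigma\ge\kappa$ and $d_\sigma(u)^2\le(1-q_\sigma)\mathbb E_z[u^2I_\sigma]$. Lemma A(c) therefore gives

$$\mathbb E[h\psi(u)]+\mathcal R(u)\le(1.1/\kappa)\,\mathbb E[h\psi(u)].$$

Put $\lambda'=\kappa\lambda/1.1$ and $u=U\upsilon(h/\lambda')$. Equations (E), (D) and (S) yield

$$\frac\ell{20\bar n}\le\frac{1.1}\kappa\,\Phi(x,\lambda')\le\frac{1.1}\kappa\,\frac{c+b(x)}c\,\Phi^\star\le\frac{1.1\,T\Phi^\star}{\kappa^2c\,\bar n}.$$

**Small margins.** Write $V_x=\mathbb E[U/p_x]\ge M$. Lemma A(a) gives $\Phi(x,\lambda)\ge\lambda\varepsilon-\lambda^2V_x$, so

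$$\sup_\lambda\Phi(x,\lambda)\ge\varepsilon^2/(4V_x). \tag{V}$$

Conversely, if $x$ is feasible, so is $x'=(x+\mathbf 1/K)/2$. On misses, $p_{x'}\ge(p_x+1/K)/2$. Thus

$$\mathbb E[U\{1-\chi(p_x/\lambda)\}]\ge\frac12\,\mathbb E\frac{U\lambda}{p_x+\lambda}\ge\frac{V^\star}4\min\{\lambda,1/K\}.$$

If $\varepsilon\le V^\star/(4K)$, then $\Phi\le0$ for $\lambda\ge1/K$. For smaller $\lambda$, we have $\Phi\le\lambda\varepsilon-\lambda^2V^\star/4\le\varepsilon^2/V^\star$. □

### A.6 PROOF OF PROPOSITION 4

**Epochs for parts 1 and 2.** In epoch $k\ge1$, put

$$n=2^k,\qquad \ell_k=\log\frac{k(k+1)}\delta,\qquad \rho_k=\frac{180\,\ell_k}{n(c+K)}.$$

Fully label $2n$ pilot pools and choose a design. Run it on fresh pools, with fresh wealth and threshold $e^{\ell_k}$. Abandon the run if its cost would exceed $n(c+K)$. Proposition 1 and a union bound give level $\delta$.

Call an epoch *good* if its design satisfies $\Psi/\Pi\ge\rho_k$ with probability at least $7/8$. By Lemma B and Markov's inequality, a good epoch certifies with probability at least $3/4$. If all epochs from $k_0$ onward are good, a geometric sum bounds the expected cost by $9(c+K)2^{k_0}$.

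**Part 1.** Choose a design whose empirical ratio is at least half the empirical supremum, whenever that supremum is positive. The integrands of $\Psi$ and $\Pi$ lie in $[-2,1]$ and $[c,c+2K]$. Empirical and population ratios therefore differ by at most $4K\|\widehat P-P\|_1$, uniformly over designs.

We have $\mathbb E\|\widehat P-P\|_1\le(4B_Z2^K/n)^{1/2}$ and $\mathcal E\ge\varepsilon^2/(4(c+K))$. Once $n$ exceeds a threshold depending only on $(K,B_Z,c,\varepsilon)$, the ratio error is at most $\mathcal E/6$ with probability at least $7/8$. The chosen design then has ratio at least $\mathcal E/4$. Such epochs are good when $\rho_k\le\mathcal E/4$, which gives the stated cost.

**Part 2.** Let $F_z=\Pr(Z=z,F=1)$, and let $n_z$ count these pools in the first pilot half. Put $\gamma=\log(32B_Z)$ and $\widehat F_z=(2n_z+8\gamma)/n$. Call a cell *heavy* if $nF_z>8\gamma$. Chernoff bounds show that, with probability at least $15/16$, all cells have $F_z\le\widehat F_z$ and all heavy cells have $\widehat F_z\le5F_z$. Condition on such a first half.

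Set $\rho=9c\rho_k$. For $\theta_0\in[1,n]$ and $\theta_z\in[0,n]^K$, define

$$f_\theta=\chi\big(F\min\{\theta_0,\langle\theta_Z,C\rangle\}\big),\qquad \mathrm{pen}(\theta)=\rho\Big(\theta_0+c^{-1}\sum_z\widehat F_z\|\theta_z\|_1\Big),$$

and $O(\theta)=\mathbb Ef_\theta-\mathrm{pen}(\theta)$. Maximize the empirical version on the second half. Round each coordinate down to a multiple of $1/(Kn^2)$, obtaining $\widehat\theta$.

Use $x(z)=\widehat\theta_z/\widehat\theta_0$, $\lambda=1/\widehat\theta_0$ and design parameter $\lambda/9$. If $O(\widehat\theta)\ge L$, then $\Phi(x,\lambda)\ge\rho(c+b(x))/c$. Equation (P) then gives $\Psi/\Pi\ge\rho_k$.

*A comparator.* Suppose $\rho\le\Phi^\star/27$. Let $(x^*,\lambda^*)$ attain $\Phi^\star$, and put $\mu=\Phi^\star/\lambda^*$. Take $\theta_0=2/\lambda^*+1$ and $\theta_z=2x^*(z)/\lambda^*+\mathbf 1/K$.

On a miss, this raises the argument $s=p_{x^*}/\lambda^*$ to at least $2s+1/K$. Since $(s+a)/(2s+1/K+a)\le1-1/(3K)$, it multiplies $1-\chi$ by at most that factor. The original mean of $U(1-\chi)$ is $\varepsilon-\mu$. Hence $\mathbb Ef_\theta-L\ge\varepsilon/(3K)+2\mu/3$.

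Set $\theta_z=0$ outside heavy cells and cap all coordinates at $n$. The reward falls by at most $(8\gamma B_Z+1)/n$. The penalty is at most $18\rho/\lambda^*\le2\mu/3$. Therefore

$$\max O\ge L+\frac{\varepsilon}{3K}-\frac{8\gamma B_Z+1}n .$$

*Estimation.* We use the usual fast-rate argument for exp-concave losses (van Erven et al., 2015). Let $\theta^*$ maximize $O$, and put $D_\theta=f_\theta-f_{\theta^*}\in[-1,1]$. Concavity of $e^{f_\theta}$ gives

$$f_{(1-t)\theta^*+t\theta}\ge f_{\theta^*}+\log\{1+t(e^{D_\theta}-1)\}.$$

Letting $t\downarrow0$ and using optimality yields $\mathbb Ee^{D_\theta}-1\le\mathrm{pen}(\theta)-\mathrm{pen}(\theta^*)$. Since $e^y-1\ge y+y^2/3$ on $[-1,1]$, the excess $s_\theta=O(\theta^*)-O(\theta)$ satisfies $\mathbb ED_\theta^2\le3s_\theta$.

By Bernstein's inequality, its empirical counterpart is at most $s_\theta/2$ with probability at most $e^{-ns_\theta/27}$. Rounding loses at most $\chi(n^{-2})\le1/n$. The grid has at most $(Kn^3+1)^{KB_Z+1}$ points. A union bound gives $s_{\widehat\theta}\le AKB_Z\log(Kn)/n$ with probability at least $15/16$.

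An epoch is therefore good once $\rho_k\le\Phi^\star/(243c)$ and $n\ge AK^2B_Z\varepsilon^{-1}\log(2KB_Z/\varepsilon)$. Equation (V) gives $\Phi^\star\ge\Phi^{\rm unif}\ge\varepsilon^2/(4K)$. Hence the first condition is reached while $\ell_k\le A\ell^+$. This proves part 2.

**Part 3.** Open pools until the second joint failure, and let $n_0$ be their number. Put $\zeta=n_0\bar F/2$. Then $\mathbb E\zeta=1$ and $\zeta\ge\bar F\ge\Phi^{\rm unif}$. The negative-binomial identity $\mathbb E(n_0-1)^{-1}=\bar F$ gives $\mathbb E\zeta^{-1}\le2$. This stage costs at most $2c/\Phi^{\rm unif}$ on average.

On fresh pools, use probing weights $cn_0/(2K)$. Average the wealth processes with parameters $2^{-k}$, $k\ge1$, using weights $1/(k(k+1))$. They share all labels, and their average is a supermartingale under the null. Certify when it reaches $1/\delta$.

Let $\lambda$ attain $\Phi^{\rm unif}$, and put $\lambda_1=\min\{1,\zeta\}\lambda\ge(\Phi^{\rm unif})^2$. Choose $2^{-k}\in(\lambda_1/18,\lambda_1/9]$. Equations (S) and (P) give

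$$\Psi\ge\min\{1,\zeta\}\Phi^{\rm unif}/18,\qquad \Pi\le c(1+\zeta).$$

Apply Lemma B with $\ell'=\log(k(k+1)/\delta)\le A\ell^+$. Averaging over $\zeta$ costs only the factor $\mathbb E[(1+\zeta)(1+1/\zeta)]\le5$.

Finally, suppose the labels are exchangeable and independent of $Z$, given $F=1$. By concavity, averaging $x$ over permutations and cells cannot decrease $\Phi$. Raising the common weight to exhaust the budget gives $\Phi^{\rm unif}=\Phi^\star$. □

### A.7 POOL COUNTS AND PROPOSITION 5

**Pool counts.** Reweight misses and harms to have mass $(M+L)/2$ each, using any harm law if $L=0$. The divergence per fully labeled pool is at most $\sum(P-Q)^2/Q=\varepsilon^2/(M+L)$. Equation (C) requires total divergence at least $\ell/2-\log2\ge\ell/4$. This proves (N).

The same argument applies to rescues and harms. For the matching gain test, multiply wealth by $1+\beta(Y_S-Y_B)$, with $\beta=(R-L)/(2(R+L))$. Log increments are at most $\log(3/2)$ and have mean at least $(R-L)^2/(4(R+L))$. Wald's identity gives the order stated in Section 4.1.

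**Unrestricted audits.** Here $\kappa=1/2$. By symmetry and convexity, $x_i=2/K$ minimizes $V_x$. Thus

$$V^\star=\frac1{4K}\sum_{j=1}^K\max\left\{1,\frac K{2j}\right\}\in\left[\frac{\mathcal H_K}8,\frac{\mathcal H_K}4\right].$$

Proposition 3 gives the last row of Table 1.

**A fixed list.** If its length is at most $K/2$, it never detects a set of single-answer misses of mass at least $1/(8K)>\varepsilon$. Erasing them produces an indistinguishable null. The list must therefore be longer. Unsolvable pools alone then cost at least $K/8$ per opened pool. Equation (N) requires at least $\ell/(16\varepsilon^2)$ pools, proving the first row.

**First-success stopping.** Put $\vartheta=4\varepsilon/\mathcal H_K\le1/(8K)$. Erase each miss with probability $\vartheta K/W$. This removes mass exactly $\varepsilon$ and gives an exchangeable null $Q$.

On a miss, let $j_*$ be the first correct position in any fixed order. A count uniform on $\{0,\dots,K\}$ arises from i.i.d. labels with a uniformly distributed success probability. Consequently $\Pr(j_*=j\mid U=1)\ge1/(j(j+1))$. Also,

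$$\mathbb E\left[\frac KW\mathbf 1\{j_*=j\}\,\middle|\,U=1\right]=\frac1K\sum_{i=0}^{K-1}\frac{\binom{K-j}{i}}{\binom{K-1}{i}}=\frac1j .$$

The sum is the probability of $j-1$ initial failures in the same uniform mixture with $K-1$ labels.

Given a joint failure, erasure therefore lowers the probability of first success at $j$ by $\vartheta/(2j)$. This is at most a quarter of that probability. For a list of length $k$, the failed-scan probability rises by $\vartheta\mathcal H_k/2$ and is at least $1/2$. The divergence of its scan is at most

$$\sum\frac{(P-Q)^2}Q\le\sum_{j\le k}\frac{2\vartheta^2(j+1)}{3j}+\frac{\vartheta^2\mathcal H_k^2}2\le3\vartheta^2k,$$

using $\mathcal H_k^2\le2k$. The scan costs at least $k/2$ on average.

Apply the averaging construction of Lemma C without appending labels. An audit in the second row observes only these scans on joint failures, and other pools have likelihood ratio one. Its total divergence is thus at most $6\vartheta^2T$. Equation (C) gives

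$$T\ge\frac{\ell}{24\vartheta^2}=\frac{\mathcal H_K^2\,\ell}{384\,\varepsilon^2}.\qquad\square$$
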